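# THE INTEGRALITY GAP OF TENSOR POWERS OF INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a covering integer program *convergent* if the $n$th root of the value of its $n$th tensor power tends to the value of its LP-relaxation. Pemantle, Propp, and Ullman gave a sufficient condition for convergence. For programs with $m>1$ constraints in which no coefficient exceeds its right-hand side, they bounded the integrality gap of the $n$th power by $100L$, where $L=n\ln m$. We determine how large the gap can be for convergent programs whose nonzero coefficients are within a fixed factor $\Lambda>1$ of the right-hand sides. For $m\ge(7n)^4$, the worst gap has exact order $L(1+n/\ln L)^2$. For matrices of any fixed size from 16-by-16 on, it is $n^{2-o(1)}$. In these two results the extremal program depends on $n$. We also exhibit a single convergent 3-by-3 program whose gaps are at least $n^{4/3-o(1)}$.

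**Key words.** integer program, tensor power, integrality gap, hypergraph covering, discrepancy

**AMS(MOS) subject classifications.** 90C10; secondary, 05C65, 05D40

**1. Definitions and notations.** A *program* $P=(A,b,c)$ asks for the least value of $c^Tx$ over nonnegative integer vectors $x$ with $Ax\ge b$. Here $A$ is a nonnegative matrix with no zero row, and $b$ and $c$ are positive vectors. After dividing each constraint by its right-hand side, we may assume that every $b_i$ is 1, and we do so throughout. We write $v(P)$ for the minimum, and $v^*(P)$ for the minimum over nonnegative real vectors.

The product $P\otimes P'$ is formed by taking Kronecker products of the matrices and of the cost vectors. The direct sum places the two programs side by side on disjoint sets of variables. Both $v$ and $v^*$ are additive under direct sums, and $v^*$ is multiplicative under products [8, Prop. 4]. The quantity we study is the *gap*

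$$g_n(P)=\frac{v(P^{\otimes n})}{v^*(P)^n}.$$

Call $P$ *convergent* if $g_n(P)^{1/n}\to1$. If $P$ is not convergent, its gap grows exponentially, because $g_n$ is submultiplicative.

Pemantle, Propp, and Ullman [8, Thm. 1] proved that $P$ is convergent if its relaxation has an optimal solution $\alpha$ with

$$\sum_j a_{ij}\alpha_j\ln a_{ij}\le0\quad\text{for all }i,\tag{1}$$

where $0\ln0=0$. When all $a_{ij}\le1$ and there are $m>1$ constraints, they obtained [8, §4] the uniform estimate

$$g_n(P)\le100\,n\ln m.\tag{2}$$

They asked whether (1) is sharp. We take up the quantitative side of that question: if (1) is replaced by the weakest possible hypothesis, convergence itself, what becomes of (2)?

Some control on the coefficients is needed (see the remark in §3). For $\Lambda>1$, call $P$ *$\Lambda$-bounded* if every nonzero $a_{ij}$ lies in $[1/\Lambda,\Lambda]$. Let $\Gamma_\Lambda(n,m)$ be the supremum of $g_n(P)$ over all convergent $\Lambda$-bounded programs with at most $m$ constraints.

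THEOREM 1. *For each $\Lambda>1$ there is a constant $C$ with the following property. Let $n\ge1$ and $L=n\ln m$. If $m\ge(7n)^4$, then*

$$\frac1C\,L\left(1+\frac n{\ln L}\right)^2\le\Gamma_\Lambda(n,m)\le C\,L\left(1+\frac n{\ln L}\right)^2 .$$

*The upper bound holds for all $m\ge16$.*

For $m=(7n)^4$, the order $n\ln n$ given by (2) thus becomes $n^3/\ln n$, however close $\Lambda$ is to 1. If the size of the matrix is held fixed, the correct exponent of $n$ is 2.

THEOREM 2. *Fix $\Lambda>1$ and $m\ge16$. There is a constant $C$ such that every convergent $\Lambda$-bounded program with at most $m$ constraints and at most $m$ variables satisfies $g_n(P)\le Cn^2/\ln n$ for all $n\ge2$. For each sufficiently large $n$, some such program, with 16 constraints and 16 variables, has $g_n(P)\ge n^2/\ln^{15}n$.*

In particular, the gap of any one program is either exponential or $o(n^2)$. The examples in Theorems 1 and 2 vary with $n$. The next example does not.

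THEOREM 3. *Let $P$ be the program of minimizing $2x_0+x_++x_-$ subject to*

$$2x_0\ge1,\qquad \tfrac12x_0+x_++\tfrac12x_-\ge1,\qquad \tfrac12x_0+\tfrac12x_++x_-\ge1 .$$

*Then $P$ is convergent, and $g_n(P)\ge n^{4/3}/\ln^{13}n$ for all sufficiently large $n$.*

Only one coefficient of this program exceeds 1. We will see that (1) forces $g_n(P)=O(n)$. Hence (1) is not necessary for convergence, and there are programs that converge more slowly than any program satisfying it. We do not determine the worst exponent for a single program; Theorems 2 and 3 place it between $4/3$ and $2$.

Section 2 reviews earlier work, collects the tools, and shows that (2) has the right order for hypergraphs when $m\ge55n^2$. Theorems 1, 2, and 3 are proved in §§3, 4, and 5.

**2. Background and preliminary results.** If $A$ is the edge-vertex incidence matrix of a hypergraph $\mathcal H$ and all costs are 1, then $v$ and $v^*$ are the covering number $\tau(\mathcal H)$ and the fractional covering number $\tau^*(\mathcal H)$. The $n$th power of the program belongs to the hypergraph $\mathcal H^n$, whose edges are the Cartesian products of $n$ edges of $\mathcal H$. Convergence in this case is due to McEliece and Posner [7]. Estimates of the form (2) are given by Ahlswede [1] and follow from the greedy bound of Lovász [5]. Kuang and Wang [4] recently proved that the gap of the triangle is at most 2 for all $n$, and asked whether the gap also stays bounded for the hypergraph of $(q-1)$-subsets of a $q$-set. Our results do not decide whether a single hypergraph can have unbounded gap.

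We need a way to recognize convergent programs. For $0\le s\le1$, let $P_s$ be obtained from $P$ by replacing each $a_{ij}$ with $a_{ij}^s$, where $0^s=0$ even for $s=0$. Put $f_P(s)=v^*(P_s)$, and note that $f_{P\otimes P'}=f_Pf_{P'}$.

LEMMA 4. *If $P$ is convergent, then*

$$f_P(s)\le v^*(P)\quad\text{for all }s\in[0,1].\tag{3}$$

*Proof.* Take a feasible integer vector for $P^{\otimes n}$ and any constraint. Either some variable in use has coefficient at least 1, or passing to $s$th powers decreases none of the coefficients in use. So the vector is feasible for $(P_s)^{\otimes n}$, and $v(P^{\otimes n})\ge f_P(s)^n$. □

The converse will follow from §3. This criterion concerns only the exponential rate; we use it as a tool and claim no novelty for it. The rate of a closely related problem was determined by Yu [12, Thm. 1 and Prop. 1], whose dual formula also involves entrywise powers.

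From now on $m\ge16$ is an upper bound on the number of constraints, and

$$L=n\ln m,\qquad\lambda=\ln L,\qquad B=2\ln\Lambda,\qquad\delta=\tfrac14\ln\min(\Lambda,2).$$

The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\Lambda$. The coefficients of $P^{\otimes n}$ are written $a_{IJ}$, where $I=(i_1,\dots,i_n)$ and $J=(j_1,\dots,j_n)$. For a nonnegative real vector $x$, put

$$F_I(x)=\sum_J\min(1,La_{IJ})\,x_J .$$

The next lemma is randomized rounding in the manner of [9].

LEMMA 5. *If $F_I(x)\ge\gamma>0$ for all $I$, then $v(P^{\otimes n})$ is at most $8L/\gamma$ times the cost of $x$.*

*Proof.* Let the $X_J$ be independent Poisson variables with means $4Lx_J/\gamma$. Since $1-e^{-t}\ge(1-1/e)t$ on $[0,1]$,

$$\mathbf P(F_I(X)<L)\le e^L\,\mathbf Ee^{-F_I(X)}\le e^{L-4(1-1/e)L}\le e^{-3L/2}.$$

There are at most $e^L$ constraints, and $F_I(X)\ge L$ implies that constraint $I$ holds. So $X$ is feasible with probability greater than $1/2$. With probability at least $1/2$ its cost is at most twice the mean. □

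To estimate $F_I$, define $\phi_s(w)=\min(1,Le^w)e^{-sw}$. If a random column $\mathbf J$ satisfies $\mathbf P(\mathbf J=J)\le\Lambda a_{IJ}^sx_J$ for all $J$, then

$$F_I(x)\ge\Lambda^{-1}\,\mathbf E\,\phi_s(\ln a_{I\mathbf J}).\tag{4}$$

PROPOSITION 6. *If $P$ is $\Lambda$-bounded and satisfies* (1), *then $g_n(P)\lesssim L$.*

*Proof.* Fix $I$, and choose the coordinates of $\mathbf J$ independently, the $h$th being $j$ with probability proportional to $a_{i_hj}\alpha_j$. Then $W=\ln a_{I\mathbf J}$ is a sum of independent terms, each within $B$ of its mean, and $\mathbf EW\le0$ by (1). If the standard deviation of $W$ is at least $4B$, the Berry–Esseen theorem gives $\mathbf P(W\le0)\ge1/4$. Otherwise Chebyshev's inequality gives $\mathbf P(W\le8B)\ge3/4$. In both cases (4), with $s=1$, yields $F_I(\alpha^{\otimes n})\gtrsim1$. Now apply Lemma 5. □

It is easy to see that each of the factors $n$ and $\ln m$ is needed separately in (2). The following construction requires their product.

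PROPOSITION 7. *For all positive integers $n$ and $R$, there is a hypergraph $\mathcal H$ with at most $ne^{4R}$ edges such that $\tau^*(\mathcal H)^n\le2$ and $\tau(\mathcal H^n)>nR/32$.*

For $m\ge55n$, the choice $R=\lfloor\frac14\ln(m/n)\rfloor$ gives a gap of at least $\frac1{512}n\ln(m/n)$.

*Proof.* The vertices are the residues modulo $d=2nR$. For $1\le r\le R$, call an $r$-set a *hole* if it lies in an arc of $\min(d,\lceil R^2/r\rceil)$ consecutive residues. The edges are the complements of the holes. Using $\ln t\le t/e$, we see that their number is at most

$$d\sum_{r=1}^R\left(\frac{2eR^2}{r^2}\right)^r\le dRe^{2R}\le ne^{4R}.$$

Every edge has at least $d-R$ vertices, so $\tau^*(\mathcal H)^n\le(1-\frac1{2n})^{-n}\le2$.

Consider a multiset of $M$ vertices, where $1\le M\le d$. Put $t=R\sqrt{M/d}$ and $r=\max(1,\lfloor t\rfloor)\ge t/2$. We claim that some hole contains at least $\min(M,r)$ members of the multiset. This is clear if $t<1$. If $t\ge1$, averaging shows that some arc of the permitted length contains at least $\min(M,t^2/r)\ge\min(M,r)$ members, and any $\min(M,r)$ of them lie in a hole. Removing the members in this hole either empties the multiset or lowers $\sqrt M$ by at least $t/(4\sqrt M)=R/(4\sqrt d)$.

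Now take at most $nR/32$ vertices of $\mathcal H^n$. Apply the claim to their first coordinates, discard the vertices whose first coordinate is in the hole, and continue with the other coordinates. Since $nR/(4\sqrt d)=\sqrt{nR/32}$, nothing survives $n$ steps. The product of the complements of the holes is then an edge that misses all the given vertices. □

**3. Proof of Theorem 1.** A fractional solution is of little use for rounding if it meets a constraint mainly through coefficients far above 1. Different constraints may therefore call for different fractional solutions. The upper bound shows that $n^2+1$ solutions always suffice, and that most of them are needed only with small weight. The lower bound constructs about $(n/\lambda)^2$ groups of constraints that must be paid for separately.

*The upper bound.* We assume only that $P$ is $\Lambda$-bounded and satisfies (3). For each $s\in[0,1]$, choose a feasible real vector $\alpha(s)$ for $P_s$ of cost at most $v^*(P)$. Define

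$$\pi_{ij}(s)=\frac{a_{ij}^s\alpha_j(s)}{\sum_{j'}a_{ij'}^s\alpha_{j'}(s)}\le a_{ij}^s\alpha_j(s).\tag{5}$$

For $0\le t\le n^2$, write $t=kn+r$ with $0\le r<n$, and put

$$s_t=\frac kn,\qquad x^{(t)}=\alpha\!\left(\tfrac{k+1}n\right)^{\otimes r}\otimes\alpha\!\left(\tfrac kn\right)^{\otimes(n-r)},$$

the first factor being absent when $r=0$. Each $x^{(t)}$ costs at most $v^*(P)^n$.

Fix a constraint $I$. For $1\le h\le n$ and $0\le k\le n$, draw $j(h,k)$ independently from the distribution $\pi_{i_h,\cdot}(k/n)$. Let $\mathbf J_t$ have $h$th coordinate $j(h,k+1)$ if $h\le r$, and $j(h,k)$ otherwise. By (5),

$$\mathbf P(\mathbf J_t=J)\le\Lambda a_{IJ}^{s_t}x^{(t)}_J ,$$

so (4) applies. Consecutive columns differ in at most one coordinate, so the sequence $W_t=\ln a_{I\mathbf J_t}$ moves in steps of size at most $B$.

We claim that in every outcome

$$\phi_0(W_0)+\phi_1(W_{n^2})+\frac{2B}\lambda\sum_{t<n^2}L^{-s_t/2}\phi_{s_t}(W_t)\ge e^{-B}.$$

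The first term suffices if $W_0\ge-\lambda-B$, and the second if $W_{n^2}\le0$. Otherwise the sequence crosses the interval $[-\lambda-B,-\lambda/2]$, and so lies in it at least $\lambda/(2B)$ times. On this interval $\phi_s\ge e^{-B}L^{s/2}$, which proves the claim.

By (4), the vector

$$x=x^{(0)}+x^{(n^2)}+\frac{2B}\lambda\sum_{t<n^2}L^{-s_t/2}x^{(t)}$$

has $F_I(x)\ge\Lambda^{-3}$ for every $I$. Summing a geometric series shows that its cost is at most

$$\left(2+\frac{2Bn}\lambda\Bigl(1+\frac{2n}\lambda\Bigr)\right)v^*(P)^n.$$

Lemma 5 gives the upper bound. Since every program is $\Lambda$-bounded for some $\Lambda$, it also follows that (3) implies convergence.

*Remark.* The dependence on $\Lambda$ cannot be removed. For $t>1$, minimize $tx_1+t^{-1}x_2+t^{-4}x_3$ subject to $t^2x_1+t^{-2}x_2\ge1$ and $t^{-4}x_3\ge1$. Here $f_P(s)=t^{-|2s-1|}+t^{4s-4}$ is largest at $s=1$, so the program is convergent. Yet $v(P)\ge t$ and $v^*(P)\le2$.

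*The lower bound.* Suppose that $m\ge(7n)^4$, so that $\lambda\ge2$. We first define a program $Q$ with unit costs. Its variables are the pairs $(u,\omega)$ with $u\in\{0,\dots,n\}$ and $\omega\in\mathbb Z_{6n}$. It has two kinds of constraints.

(i) For each $\eta\in\mathbb Z_{6n}$ there is a *plain* constraint. In it $(u,\omega)$ has coefficient 1 if $\omega-\eta\in\{1,\dots,n\}$, and 0 otherwise.

(ii) For each $k\in\{0,\dots,n\}$, $\sigma=\pm1$, and $\eta\in\mathbb Z_{6n}$ there is a constraint $(k,\sigma,\eta)$. In it $(u,\omega)$ has coefficient $e^D$ if $\omega-\eta\in\{1,\dots,p\}$, and 0 otherwise, where

$$D=\begin{cases}\delta(\sigma+2)&\text{if }u\ge k,\\ \delta(\sigma-2)&\text{if }u<k,\end{cases}\qquad p=\left\lceil ne^{(1-Du)/n}\right\rceil .$$

Since $|D|\le3\delta<\ln2$, we have $p\le6n$. The program is $\Lambda$-bounded and has $6n(2n+3)\le30n^2$ constraints.

Adding the plain constraints gives $f_Q(s)\ge6$. Conversely, choose $u$ with $|s-u/n|\le1/n$, and give the value $1/n$ to each of the $6n$ variables $(u,\omega)$. This is feasible for $Q_s$, because

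$$pe^{Ds}/n\ge e^{1/n+D(s-u/n)}\ge1.$$

Hence $f_Q(s)=6$ for all $s$.

Let $\mathcal H$ be given by Proposition 7 with $R=\lfloor\frac14\ln(m/30n^3)\rfloor$. As $m/(30n^3)\ge11m^{1/4}>e^4$, we have $R\ge1$ and $R\ge\frac1{32}\ln m$. Thus $\tau(\mathcal H^n)>L/1024$. Let $P$ be the product of $Q$ with the covering program of $\mathcal H$. It is $\Lambda$-bounded and has at most $m$ constraints. It is convergent because $f_P$ is constant, and $v^*(P)^n\le2\cdot6^n$.

List the variables of an optimal integer solution of $P^{\otimes n}$, with multiplicity, as $(J_1,z_1),\dots,(J_M,z_M)$. Here $J_\ell$ is a variable of $Q^{\otimes n}$ and $z_\ell$ is a vertex of $\mathcal H^n$. Write $q_{IJ}$ for the coefficients of $Q^{\otimes n}$. For every constraint $I$ of $Q^{\otimes n}$,

$$\sum_{\ell=1}^M\min(1,Lq_{IJ_\ell})\ge\frac L{1024}.\tag{6}$$

Indeed, this is immediate if at least $L/1024$ indices have $q_{IJ_\ell}\ge1/L$. Otherwise some edge of $\mathcal H^n$ misses $z_\ell$ for all such indices. Feasibility then forces the remaining $q_{IJ_\ell}$ to sum to at least 1, and the left side is at least $L$.

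Averaging (6) over all products of plain constraints gives $M\ge6^nL/1024$. This settles the case $n<2\lambda$, so assume that $n\ge2\lambda$.

Take integers $k\in[n/(2\lambda),n/\lambda]$ and $j\in[0,n]$; there are at least $n^2/(4\lambda)$ such pairs. Let $I(k,j)$ be the random constraint with coordinates $(k,\sigma_h,\eta_h)$, where $\sigma_h=1$ exactly when $h\le j$, and the $\eta_h$ are independent and uniform.

Fix a variable $J=((u_h,\omega_h))_{h\le n}$, and let $\bar u$ be the average of the $u_h$. Its coefficient in $I(k,j)$ is either 0 or $e^{W(k,j)}$, where $W(k,j)$ is the sum of the $n$ values of $D$. This number is not random, and

$$W(k,j)=W(k,0)+2\delta j.$$

In each coordinate, $p\le ne^{(3-Du)/n}$ and $Du\ge Dk+\delta|u-k|$. Multiplying the probabilities $p/(6n)$, and writing $s=k/n$, we obtain

$$\mathbf E\min(1,Lq_{I(k,j)J})\le e^3\,6^{-n}\,e^{-\delta|\bar u-k|}\,\phi_s(W(k,j)).$$

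Since $1/(2\lambda)\le s\le1/\lambda\le1/2$, we have $\phi_s(w)\le e\cdot e^{-|w+\lambda|/(2\lambda)}$. It follows that $\sum_j\phi_s(W(k,j))\lesssim\lambda$. Also $\sum_ke^{-\delta|\bar u-k|}\lesssim1$. Taking expectations in (6) and summing over all pairs $(k,j)$ now gives

$$\frac{n^2}{\lambda}\,L\lesssim M\,6^{-n}\lambda .$$

Hence $g_n(P)\gtrsim Ln^2/\lambda^2$, and the theorem is proved. □

**4. Proof of Theorem 2.** When the size of $A$ is fixed, the distributions (5) can be chosen to have bounded variation in $s$. This shortens the sequence of fractional solutions used in §3.

*The upper bound.* In this part, "bounded" and $O(\cdot)$ allow dependence on $m$ and $\Lambda$. By Theorem 1 we may assume that $n$ is large.

Let $P$ have $d$ variables. Call a set of $d$ of the inequalities of $P_s$, nonnegativity included, *admissible at $s$* if the corresponding equations have a unique solution, and that solution is feasible and costs at most $v^*(P)$. By (3), an admissible set exists. Let $\alpha(s)$ come from the first admissible set in a fixed ordering.

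By Cramer's rule, admissibility is decided by the signs of boundedly many sums of the form $\sum_r\gamma_re^{\beta_rs}$, each with boundedly many terms. By Rolle's theorem, such a sum either vanishes identically or has fewer zeros than terms. So $[0,1]$ splits into boundedly many intervals and points on which the chosen set is constant. On each interval, $\pi_{ij}$ and its derivative are quotients of sums of the same kind. Hence $\pi_{ij}$ has boundedly many monotone pieces, and so has bounded total variation.

Let $\bar\alpha$ and $\bar\pi$ be the piecewise linear functions that agree with $\alpha$ and $\pi$ at the points $k/n$. Then $\bar\pi$ is continuous, has bounded total variation, and satisfies

$$\bar\pi_{ij}(s)\le\Lambda^{1/n}a_{ij}^s\bar\alpha_j(s).$$

Define $\kappa$ by $e\kappa B=e^{-2B}$. We can choose $0=s_0<\dots<s_T=1$, with $T=O(n/\lambda)$, so that

$$\sum_{i,j}|\bar\pi_{ij}(s_{t+1})-\bar\pi_{ij}(s_t)|\le\frac{\kappa\lambda}{mn}\quad\text{for all }t<T.$$

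Fix $I$, and take independent uniform numbers $U_1,\dots,U_n$ in $(0,1)$. Let the $h$th coordinate of $\mathbf J_t$ be the least $j$ with $\sum_{j'\le j}\bar\pi_{i_hj'}(s_t)\ge U_h$. In a given step the coordinates change independently, each with probability at most $\kappa\lambda/n$. With $r=\lceil\lambda/B\rceil$, the chance that $r$ or more of them change is at most

$$(e\kappa\lambda/r)^r\le e^{-2\lambda}\le n^{-2}.$$

So, with probability at least $1/2$, every step of $W_t=\ln a_{I\mathbf J_t}$ is smaller than $\lambda$. In that event either $W_0\ge-\lambda$, or $W_T\le0$, or some $W_t$ lies in $[-\lambda,0]$. In each case $\phi_{s_t}(W_t)\ge1$ for some $t$. By (4), the vector $x=\sum_t\bar\alpha(s_t)^{\otimes n}$ has $F_I(x)\ge1/(2\Lambda)$. Lemma 5 gives $g_n(P)=O(Ln/\lambda)=O(n^2/\ln n)$.

*The lower bound.* The hypergraph of Proposition 7 is too large to be used here, and we replace it by a discrepancy estimate. The set $X$ in the statement will not be needed until §5.

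LEMMA 8. *Let $n\ge55$, $K>0$, and $0<N\le n$, and put*

$$V=\lceil2\ln^3n\rceil,\qquad\epsilon=\sqrt{V/K},\qquad\Delta=K/V^3 .$$

*Let a finite set $Y$ be divided into $V$ blocks. Let $z_1,\dots,z_M\in\{0,\pm1\}^Y$ have supports $U_1,\dots,U_M$, each with at most $K$ elements in all and at most $2K/V$ in any block. Suppose that positive weights $w_\ell$ satisfy*

$$\sum_{\ell:\,U_\ell\cap X=\emptyset}w_\ell\,e^{\epsilon\langle y,z_\ell\rangle}\ge N\tag{7}$$

*for every $y\in\{\pm1\}^Y$ and every $X\subseteq Y$ with $|X|<N/\Delta$. Then, for every $s\in[2/\ln n,1/2]$,*

$$\sum_\ell w_\ell^s\,e^{s^2V/2}\,e^{-|\ln w_\ell+sV|/\sqrt V}\ge\frac N{90V}.\tag{8}$$

We finish the proof of the theorem before proving the lemma. Let $n$ be large, and take $K=n$ and $N=\Delta=n/V^3$, so that only $X=\emptyset$ occurs in (7). Use blocks of nearly equal size in $Y=\{1,\dots,n\}$.

For $t>0$, let $S(t)$ be the direct sum of the two unit-cost programs with matrices

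$$e^{-\sigma t}\begin{pmatrix}e^t&e^{-t}\\e^{-t}&e^t\end{pmatrix},\qquad\sigma=\pm1 .$$

Each summand has constant row and column sums, as do its entrywise powers, so

$$f_{S(t)}(s)=\frac{e^{st}+e^{-st}}{\cosh st}=2.$$

Put $P=S(\delta)\otimes S(\epsilon)$. This 16-by-16 program is convergent and has $v^*(P)=4$. It is $\Lambda$-bounded because $\epsilon\le\delta$ for large $n$.

The power $P^{\otimes n}$ is a direct sum of $4^n$ programs, indexed by $\sigma,\sigma'\in\{\pm1\}^n$. Put $\Theta=\delta\sum_h\sigma_h+\epsilon\sum_h\sigma'_h$. The value of a summand is the least number $M(\Theta)$ of pairs $(z_\ell,z'_\ell)$ of sign vectors, repetitions allowed, such that

$$\sum_\ell e^{\delta\langle y,z_\ell\rangle+\epsilon\langle y',z'_\ell\rangle}\ge e^\Theta\quad\text{for all }y,y'\in\{\pm1\}^n .$$

Thus $g_n(P)=\mathbf EM(\Theta)$, with $\sigma$ and $\sigma'$ uniform.

Fix $\Theta$, an optimal list, and $s\in[2/\ln n,3/\ln n]$. For each $y$, Lemma 8 applies to the vectors $z'_\ell$ with weights $w_\ell=Ne^{\delta\langle y,z_\ell\rangle-\Theta}$. Average (8) over $y$. Reweighting the uniform measure by $e^{s\delta\langle y,z_\ell\rangle}/\cosh^n(s\delta)$ makes $\langle y,z_\ell\rangle$ a sum of $n$ independent signs of mean $\tanh(s\delta)\le1/2$. Such a sum takes each value with probability $O(n^{-1/2})$, so the last factor in (8) has reweighted mean $\lesssim\sqrt{V/n}$. Moreover $N^s\le e^3$, and $e^{s^2V/2}\lesssim\cosh^n(s\epsilon)$ because $n\epsilon^2=V$ and $n\epsilon^4\le1$. We conclude that

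$$M(\Theta)\gtrsim\frac{N\sqrt n}{V^{3/2}}\cdot\frac{e^{s\Theta}}{\cosh^n(s\delta)\cosh^n(s\epsilon)}.\tag{9}$$

The last fraction is the density of a probability measure on the pairs $(\sigma,\sigma')$. Under this measure $\Theta$ has variance at most $2n\delta^2$ and mean

$$\mu(s)=n\delta\tanh(s\delta)+n\epsilon\tanh(s\epsilon).$$

So the event $|\Theta-\mu(s)|<2\delta\sqrt n$ has measure at least $1/2$, and by (9) it contributes $\gtrsim N\sqrt n\,V^{-3/2}$ to $\mathbf EM(\Theta)$. Since $\mu'(s)\ge n\delta^2/2$, values of $s$ spaced $8/(\delta\sqrt n)$ apart give disjoint events. There are $\gtrsim\sqrt n/\ln n$ such values, and therefore

$$g_n(P)\gtrsim\frac{n^2}{V^{9/2}\ln n}\gtrsim\frac{n^2}{(\ln n)^{29/2}} .$$

This proves Theorem 2. □

The proof of Lemma 8 chooses signs at random, but nearly freezes each weight once it has grown too large. The idea comes from Lovett and Meka's proof [6] of Spencer's discrepancy theorem [11]. We need the exact constant in $e^{s^2V/2}$. It is supplied by the subgaussian bound of Harshaw, Sävje, Spielman, and Zhang [3] for the Gram–Schmidt walk of [2], which we use in the following form.

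THEOREM 9 ([3]). *Let $x_1,\dots,x_r$ be vectors of Euclidean norm at most 1, and let $0<\varphi<1$. There is a random $y\in\{\pm1\}^r$ such that, for all vectors $u$ and $u'$ of the appropriate dimensions,*

$$\mathbf Ee^{\langle u,y\rangle}\le e^{\|u\|^2/(2\varphi)},\qquad\mathbf Ee^{\langle u',\,\sum_iy_ix_i\rangle}\le e^{\|u'\|^2/(2-2\varphi)} .$$

*Proof of Lemma 8.* Let $s_\ell=s\pm V^{-1/2}$, with sign opposite to that of $\ln w_\ell+sV$ (either sign if this is 0). Then $1/\ln n\le s_\ell\le1$, and

$$\Sigma=\sum_\ell w_\ell^{s_\ell}e^{s_\ell^2V/2}$$

is $e^{1/2}$ times the left side of (8). If some $w_\ell>1$, then $\Sigma\ge n\ge N$ and we are done. So assume that all $w_\ell\le1$.

We choose $y$ one block at a time. Let $w_\ell(b)=w_\ell\exp(\epsilon\sum_iy_iz_{\ell i})$, the sum being over the first $b$ blocks. Every index starts out *safe*. It becomes *heavy* at the end of the first block $b$ with $w_\ell(b)>1$, and remains heavy unless it is *discarded*. The set $X$ starts out empty.

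Before each block, repeat the following as long as possible: find an element of $Y$ lying in the supports of more than $\Delta$ heavy indices, put it in $X$, and discard those indices. Then choose the signs in the block by Theorem 9, with $\varphi=1-1/V$ and

$$x_i=\Delta^{-1/2}(z_{\ell i})_{\ell\text{ heavy}}.$$

Let $\xi_\ell$ be the resulting change in $\ln w_\ell(\cdot)$, and let $k_{\ell b}$ be the number of elements of $U_\ell$ in the block. Conditionally on the past,

$$\mathbf Ee^{t\xi_\ell}\le\exp\frac{t^2\epsilon^2k_{\ell b}}{2-2/V}\ \text{ for all }\ell\text{ and }t,\qquad\mathbf Ee^{\xi_\ell}\le e^{1/(2V)}\ \text{ for heavy }\ell.\tag{10}$$

Since $V/(1-1/V)\le V+2$, the first inequality gives $\mathbf E\sum_\ell w_\ell(b)^{s_\ell}\le e\Sigma$ for every $b$. It also gives $\mathbf Ee^{\xi_\ell}\le e^2$.

Let $Z$ be the sum of $w_\ell(b)$ over all pairs $(\ell,b)$ such that $\ell$ is safe when block $b$ begins. For such a pair $w_\ell(b-1)\le1$, so $w_\ell(b-1)\le w_\ell(b-1)^{s_\ell}$. Therefore

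$$\mathbf EZ\le e^3V\Sigma .$$

Let $Z'$ be the sum of the final weights of the indices never discarded. The weight of an index on becoming heavy, or at the end if it stays safe, is a term of $Z$. From then on, the second inequality in (10) applies to it in every block until it is discarded. Hence $\mathbf EZ'\le e^{1/2}\mathbf EZ$.

At most $Z$ indices ever become heavy, and each insertion into $X$ discards more than $\Delta$ of them. If $Z\le N$, it follows that $|X|<N/\Delta$. Since every discarded support meets $X$, (7) then gives $Z'\ge N$. Thus $Z+Z'\ge N$ in every outcome, and

$$N\le(1+e^{1/2})e^3V\Sigma.$$

As $(1+e^{1/2})e^{7/2}<90$, this is (8). □

**5. Proof of Theorem 3.** In §4 the small parameter $\epsilon$ was written into the matrix. Here it is obtained by raising the coefficients to a small power, and the constraint $2x_0\ge1$ provides the deletions allowed in Lemma 8. All constants in this section are absolute, and $n$ is large.

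Put $t=2^{-s}$. The vector $(t,1-t,1-t)$ is feasible for the relaxation of $P_s$, and $(2t,1,1)/(1+t)$ is feasible for its dual. Both have value 2. So $f_P(s)=2$ for all $s$, and $P$ is convergent.

Label the three constraints $0,+,-$ in the order given. The constraints $y$ and variables $z$ of $P^{\otimes n}$ are then vectors in $\{0,\pm1\}^n$. Suppose that their supports are $Y$ and $U$. The variable $z$ costs $2^{n-|U|}$. Its coefficient in $y$ is 0 unless $U\subseteq Y$, in which case it is

$$2^{\,n-2|Y|+(|U|+\langle y,z\rangle)/2}.\tag{11}$$

List an optimal solution, with multiplicity, as $z_1,\dots,z_M$. Let $U_\ell$ be the support of $z_\ell$, and let $k_\ell=|U_\ell|$. Then

$$g_n(P)=\sum_\ell2^{-k_\ell},$$

and we may assume that this is at most $n^2$.

Put $r_0=2(n^2\ln n)^{1/3}$, and fix an integer $r\in[r_0,2r_0]$ of the same parity as $n$. With $V$, $\epsilon$, and $\Delta$ as in Lemma 8, take

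$$K=2r\left(1+\frac1V\right),\qquad N=\frac\Delta\epsilon,\qquad\theta=\ln\frac{n-2r}{n-3r},\qquad s=\frac\theta\epsilon .$$

Then $\theta=(r/n)(1+O(r/n))$, and $N$ has order $n/\ln^{10}n$. Uniformly in $r$,

$$\frac{s^2V}2=\frac{\theta^2K}2=\frac{r^3}{n^2}+o(1),\qquad\frac2{\ln n}\le s\le\frac9{\ln n}.\tag{12}$$

Let $Y$ be a uniformly random subset of $\{1,\dots,n\}$ of size $(n+r)/2$. For $k\le|Y|$, a given $k$-set lies in $Y$ with probability $2^{-k}e^{\psi(k)}$, where

$$\psi(k)=\sum_{0\le i<k}\ln\frac{n+r-2i}{n-i}.$$

The terms decrease with $i$, and the term with $i=2r$ is $-\theta$. Hence $\psi(k)\le\psi(2r)-\theta(k-2r)$. For $i<2r$ the $i$th term equals

$$\frac{r-i}n-\frac{(r-2i)^2-i^2}{2n^2}+O\!\left(\frac{r^3}{n^3}\right),$$

and summing gives $\psi(2r)=-r^3/n^2+o(1)$. Thus, for every $\ell$,

$$\mathbf P(U_\ell\subseteq Y)\le2\cdot2^{-k_\ell}\exp\left(-\frac{r^3}{n^2}-\theta(k_\ell-2r)\right).\tag{13}$$

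Assign the elements of $Y$ to $V$ blocks, independently and uniformly. We check that, with probability at least $1/2$, all the supports contained in $Y$ meet the size conditions of Lemma 8. By (13), the expected number of them with more than $K$ elements is at most $2n^2e^{-2r\theta/V}$. By (13) and Chernoff's bound, the expected number that have at most $K$ elements, but more than $2K/V$ in some block, is at most

$$2n^2e^{2r\theta}\cdot Ve^{-K/(3V)}.$$

Both quantities tend to 0, since $r\theta=n^{1/3+o(1)}$ and $K=n^{2/3+o(1)}$.

Next we verify (7) for the indices with $U_\ell\subseteq Y$. Let $y\in\{\pm1\}^Y$, and let $X\subseteq Y$ have $|X|<N/\Delta=1/\epsilon$. Consider the constraint that agrees with $y$ on $Y\setminus X$ and is 0 elsewhere. By (11), it says that

$$\sum_{\ell:\,U_\ell\subseteq Y\setminus X}2^{(k_\ell-2r+4|X|+\langle y,z_\ell\rangle)/2}\ge1 .$$

This remains true when each term is raised to the power $2\epsilon/\ln2$, which is at most 1. So (7) holds with

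$$w_\ell=Ne^4e^{\epsilon(k_\ell-2r)}.$$

Consequently (8) holds with probability at least $1/2$, and its left side has expectation at least $N/(180V)$. On the other hand, $w_\ell^s\lesssim e^{\theta(k_\ell-2r)}$ by (12), and

$$\frac{\ln w_\ell+sV}{\sqrt V}=\frac{k_\ell-2r+\theta K}{\sqrt K}+o(1)$$

uniformly in $\ell$ and $r$. By (12), the exponential in (13) cancels $w_\ell^se^{s^2V/2}$ up to a constant. What remains is

$$\frac NV\lesssim\sum_\ell2^{-k_\ell}\exp\left(-\frac{|k_\ell-2r+\theta K|}{\sqrt K}\right).\tag{14}$$

Finally, sum (14) over the $r_0/2+O(1)$ permitted values of $r$. As a function of $r$, the quantity $2r-\theta K$ has derivative $2-o(1)$, and $K\le5r_0$. So for each $\ell$ the exponentials sum to $O(\sqrt{r_0})$. Since $N/V$ has order $n/\ln^{13}n$, we obtain

$$g_n(P)\gtrsim\frac{n\sqrt{r_0}}{\ln^{13}n}\gtrsim\frac{n^{4/3}(\ln n)^{1/6}}{\ln^{13}n},$$

which proves the theorem. □

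**REFERENCES**

[1] R. AHLSWEDE, *On set coverings in Cartesian product spaces*, in General Theory of Information Transfer and Combinatorics, Lecture Notes in Comput. Sci. 4123, Springer, Berlin, 2006.

[2] N. BANSAL, D. DADUSH, S. GARG, AND S. LOVETT, *The Gram–Schmidt walk: a cure for the Banaszczyk blues*, Theory Comput., 15 (2019), article 21.

[3] C. HARSHAW, F. SÄVJE, D. A. SPIELMAN, AND P. ZHANG, *Balancing covariates in randomized experiments with the Gram–Schmidt walk design*, J. Amer. Statist. Assoc., 119 (2024), pp. 2934–2946; arXiv:1911.03071.

[4] P. KUANG AND Y. WANG, *Covering the ternary cube by binary subcubes*, arXiv:2608.13252, 2026.

[5] L. LOVÁSZ, *On the ratio of optimal integral and fractional covers*, Discrete Math., 13 (1975), pp. 383–390.

[6] S. LOVETT AND R. MEKA, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015), pp. 1573–1582.

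[7] R. MCELIECE AND E. POSNER, *Hide and seek, data storage, and entropy*, Ann. Math. Statist., 42 (1971), pp. 1706–1716.

[8] R. PEMANTLE, J. PROPP, AND D. ULLMAN, *On tensor powers of integer programs*, SIAM J. Discrete Math., 5 (1992), pp. 127–143.

[9] P. RAGHAVAN AND C. D. THOMPSON, *Randomized rounding: a technique for provably good algorithms and algorithmic proofs*, Combinatorica, 7 (1987), pp. 365–374.

[10] J. SPENCER, *Turán's theorem for k-graphs*, Discrete Math., 2 (1972), pp. 183–186. (The source of the method of sampling a set and then deleting elements, used in §5.)

[11] J. SPENCER, *Six standard deviations suffice*, Trans. Amer. Math. Soc., 289 (1985), pp. 679–706.

[12] L. YU, *Rényi resolvability, noise stability, and anti-contractivity*, arXiv:2402.07660, 2024.
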